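# Chat-Driven Tracking of Polynomially Drifting Preferences: The Optimal Number of Prompts up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** ChatMPC tunes a model predictive controller from the prompts of a user who speaks only when the parameter leaves an acceptance box. For a fixed box, finitely many prompts suffice. We determine what remains of this guarantee when the box moves. Suppose that the $i$-th coordinate of its center is an unknown polynomial in time, with bounded coefficients and a known degree bound $n_i\ge1$. If the user's directions are exact and the parameter may change between prompts, the minimax number of prompts in $T$ steps is
$$\sum_i \frac{\ln\ln T}{\ln r_{n_i}}+O(1),$$
where $r_n>1$ solves $nr^{n+1}=1+r+\dots+r^n$. For a ramp, $r_1$ is the golden ratio. The lower bound covers randomized updaters, and its leading term holds for almost every polynomial. For one parameter that follows a known linear recurrence, the deterministic complexity is $O(1)$, $\Theta(\ln\ln T)$ or $\Theta(T)$, according to the characteristic roots. An exact model is needed: perturbing a ramp by any fixed amount forces $\Omega(\ln T)$ prompts on every deterministic updater.

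## I. Introduction

A controller that is personalized through conversation spends its user's attention, so the number of interventions is a natural measure of its cost. Miyaoka, Inoue and Maestre [1] study this cost for ChatMPC, in which an interpreter turns natural language prompts into updates of a model predictive control (MPC) parameter. Their tolerance-based user is silent inside a box around an ideal parameter. Theorem 2 and Corollary 1 of [1] state that such a user eventually stops prompting. The number of prompts is logarithmic in the precision and is set by the most demanding component.

These results concern a fixed ideal, while the framework is also meant for evolving preferences and environments. For example, the desired position of a virtual obstacle is a ramp if the obstacle stands for an object moving at constant velocity. This raises the question of how much of the guarantee a better interpreter could preserve under drift.

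The closest earlier work is on search with binary feedback. A polynomial is a linear function of the features $(1,k,\dots,k^n)$, so contextual search [2] gives $O(\ln T)$ prompts in $T$ steps. Doubly logarithmic regret is known for posted pricing, both with a fixed value [3] and with bounded features [4]. That regret measures lost revenue, and does not count the guesses that are too low by more than a tolerance. Pricing against moving values has been studied under bounds on the amount of movement [5], [6]. In event-triggered control, the timing of an event is known to carry information [7], [8], and data rates with a cost-free symbol are analyzed in [9].

In this article, we find the optimal number of prompts for exact polynomial drift up to an additive constant. The updater that attains it combines the slow one-sided search of [3] with interpolation through the latest samples, as in the secant method and its relatives [10]. The main contribution is the matching lower bound. A prompt at time $t$ reveals about $\ln t$ nats, and we use orthogonal polynomials to limit how this information can be distributed among the coefficients. Two features of the static guarantee are therefore lost for every interpreter. Almost every drifting user prompts forever, and the costs of the components add, even though one prompt may correct all of them.

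Section II gives the model and two search routines. Section III proves the matching bounds. Section IV treats other drift models, and Section V concludes.

## II. ChatMPC with a Moving Preference

### A. MPC Controller

The controller has an adjustable parameter $\theta\in\mathbb R^q$. As in the convergence analysis of [1], the plant and the controller enter only through the user's judgment of $\theta$. We index by $k=1,2,\dots$ the occasions on which the user evaluates the behavior, whether or not a prompt follows.

### B. User

**Assumption 1 (Moving Acceptance Region).** The user has an ideal $\theta^*(k)\in\mathbb R^q$ and tolerances $\epsilon_i>0$. At step $k$, the interpreter receives the update marker $s(k)$ with entries
$$
s_i(k)=\begin{cases}+1,&\theta_i(k)<\theta_i^*(k)-\epsilon_i,\\ -1,&\theta_i(k)>\theta_i^*(k)+\epsilon_i,\\ 0,&\text{otherwise.}\end{cases}
$$

A *prompt* is a step with $s(k)\ne0$, and the other steps are *silent*. We write $N(T)$ for the number of prompts in steps $1,\dots,T$. A constant $\theta^*$ gives the tolerance-based user of [1].

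### C. Interpreter

An *updater* is any rule that assigns a value $\theta(k)$ to every sequence $s(1),\dots,s(k-1)$. A randomized updater also uses a seed that is independent of $\theta^*$.

**Remark 1.** The updater in [1] holds $\theta$ constant between prompts. Against a ramp of slope $z\neq0$ in component $i$, any such updater has silent runs of at most $1+2\epsilon_i/|z|$ steps, so $N(T)=\Omega(T)$. For this reason, we allow $\theta$ to move during silence.

Our updaters use two routines that act on one component. Drop the component index, scale so that the tolerance is at least $1$, and let $e(k)$ be the upper edge of the acceptance interval. The marker is $-1$ exactly when $\theta(k)>e(k)$. It is $0$ whenever $-2\le\theta(k)-e(k)\le0$.

**1) Bisection.** Suppose that $e(k)=e_0+\langle w,\phi(k)\rangle$, where $e_0$ and $\phi(k)\in\mathbb R^d$ are known and $\|w\|_2\le W$. Keep a compact convex set $K\ni w$, initially the ball of radius $W$. A bisection step plays the midpoint of the interval $e_0+\langle K,\phi(k)\rangle$. It then intersects $K$ with the closed half-space determined by whether the marker is $-1$. The analysis uses the inflated-volume potential of [4].

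**Lemma 1 (Bisection).** For every $\delta>0$, at most $3^dd\ln(1+W/\delta)$ bisection steps have an interval longer than $4\delta\|\phi(k)\|_2$.

*Proof.* Let $K^\delta$ be the $\delta$-neighborhood of $K$. At such a step, $K$ has width $h>4\delta$ in the direction of $\phi(k)$, and $K^\delta$ has width $h+2\delta$. The cut removes from $K^\delta$ an end portion of width $h/2>(h+2\delta)/3$. This portion contains the copy of $K^\delta$ scaled by $1/3$ about an extreme point. Hence the volume of $K^\delta$ is multiplied by at most $1-3^{-d}$. This volume never increases, and it stays between those of the balls of radii $\delta$ and $W+\delta$. ∎

**2) Sweep.** Suppose that a predictor $\hat e$ is available. At any step with $|e-\hat e|\le1/2$, the *resting value* $\theta=\hat e-1$ gives marker $0$. A sweep over steps $k_1<\dots<k_M$, where $M\ge2$, plays
$$\theta(k_l)=\hat e(k_l)-1+\frac{2(l-1)}{M-1}$$
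until the first nonzero marker, and rests afterward.

**Lemma 2 (Sweep).** Suppose that $|e-\hat e|\le1/2$ on these steps, and that $e-\hat e$ changes by at most $\Delta$ between consecutive ones. Then the sweep causes exactly one nonzero marker, at a step $t$ with
$$0<\theta(t)-e(t)\le\Delta+\frac2{M-1}.$$

*Proof.* The planned value of $\theta-e$ is always at least $-3/2$. It is negative at $k_1$ and positive at $k_M$, and its increments are at most $\Delta+2/(M-1)$. Take the first step at which it is positive. ∎

## III. Interaction Complexity under Polynomial Drift

This section proves matching bounds on $N(T)$. Let $P_n$ be the space of real polynomials of degree at most $n$, identified with their coefficient vectors. For $n\ge1$, let $r_n>1$ be the root of
$$nr^{n+1}=1+r+\dots+r^n. \tag{1}$$
It exists and is unique, because (1) says that $\sum_{m=1}^{n+1}r^{-m}=n$. Equation (1) also gives $r_n\le1+1/n$, so $r_n^n<3$. For degree bounds $n_1,\dots,n_q\ge1$, set
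$$\kappa=\sum_{i=1}^q\frac1{\ln r_{n_i}}.$$
Components of degree $1$, $2$ and $3$ contribute about $2.08$, $4.76$ and $8.43$, respectively. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A. Upper Bound Analysis

**Assumption 2 (Polynomial Drift).** Each $\theta_i^*$ belongs to $P_{n_i}$ and has coefficients in $[-R,R]$. The tolerances satisfy $\epsilon\le\epsilon_i\le R$. The numbers $n_i\ge1$, $R$ and $\epsilon>0$ are known.

**Theorem 1 (Doubly Logarithmic Upper Bound).** Under Assumptions 1 and 2, there is a deterministic updater such that, for every user and every $T\ge3$,
$$N(T)\le\kappa\ln\ln T+C\bigl(1+\ln(R/\epsilon)\bigr),$$
where $C$ depends only on $q$ and $n_1,\dots,n_q$.

*Proof.* Scale so that $\epsilon=1$. Consider first one component, and write $n=n_i$, $r=r_n$ and $d=n+1$. Its edge $e$ belongs to $P_n$. Put $A=\lceil C_0(1+\ln R)\rceil$, with $C_0$ large in terms of the degree bounds, and define
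$$T_{-1}=A,\qquad T_j=A\exp\Bigl(\frac{\ln4}{r-1}\,r^j\Bigr)\quad(j\ge0).$$
Then $T_j\ge4T_{j-1}$, and (1) gives
$$\frac{T_{j+1}^{\,n}}{T_jT_{j-1}\cdots T_{j-n}}=\frac1A\qquad(j\ge n). \tag{2}$$
Epoch $j$ consists of the steps in $(T_{j-1},T_j]$. We construct predictors $\hat e_j\in P_n$, each available when its epoch starts, such that
$$|e-\hat e_j|\le\tfrac12\quad\text{on }[0,T_j]. \tag{3}$$

*Initialization.* Bisect during steps $1,\dots,A$, with $e_0=0$, $\phi(k)=(1,k,\dots,k^n)$ and $W=2R\sqrt d$. Apply Lemma 1 with $\delta=A^{-2n-1}$. If $C_0$ is large, at least $d$ of these steps have intervals of length at most $4\delta\sqrt d\,A^n$.

Interpolate the midpoints at $d$ such steps. The nodes are distinct integers and $T_n\le CA$, so Lagrange's formula bounds the error on $[0,T_n]$ by $C\delta A^{2n}=C/A\le1/2$. Use this interpolant for $\hat e_0,\dots,\hat e_n$.

*One epoch.* In epoch $j$, sweep over the steps in $(T_j/2,T_j]$ and rest at the others. Markov's inequality states that $\max|g'|\le2n^2T^{-1}\max|g|$ on $[0,T]$ for $g\in P_n$. By (3), Lemma 2 therefore applies with $\Delta=n^2/T_j$ and $M-1\ge T_j/4$. The epoch contains exactly one nonzero marker, at a step $t_j\in(T_j/2,T_j]$, and
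$$|\theta(t_j)-e(t_j)|\le\frac{n^2+8}{T_j}.$$

*The next predictor.* For $j\ge n$, let $\hat e_{j+1}$ interpolate the points $(t_l,\theta(t_l))$, $j-n\le l\le j$. For $l\ne h$ we have $|t_l-t_h|\ge T_h/4$. By Lagrange's formula and (2), on $[0,T_{j+1}]$,
$$
|e-\hat e_{j+1}|\le\sum_{l=j-n}^j\frac{n^2+8}{T_l}\prod_{\substack{j-n\le h\le j\\ h\ne l}}\frac{4T_{j+1}}{T_h}
=\frac{(n+1)(n^2+8)4^n}{A}\le\frac12 .
$$
This proves (3) by induction.

If $t_j\le T$, then $T_j<2T$, and hence $r^j<\ln T$. So the epochs cause at most $1+\ln\ln T/\ln r$ nonzero markers by step $T$.

For $q>1$, run the components in parallel with a common $A$. The first $A$ steps contain at most $A$ prompts in total. Adding the later counts proves the theorem. ∎

### B. Lower Bound Analysis

An updater could probe earlier, use both edges of the box, or try to learn several components from one prompt. The next theorem shows that these options save at most a constant number of prompts in expectation.

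**Theorem 2 (Matching Lower Bound).** Under Assumption 1, fix the tolerances, the degree bounds $n_i\ge1$ and a number $\rho>0$. Draw the polynomials $\theta_i^*\in P_{n_i}$ by choosing all the values $\theta_i^*(0),\theta_i^*(-1),\dots,\theta_i^*(-n_i)$ independently and uniformly in $[-\rho,\rho]$. There is a constant $C$, depending only on the fixed data, such that every deterministic or randomized updater satisfies
$$\mathbb E\,N(T)\ge\kappa\ln\ln T-C\qquad(T\ge3).$$
Moreover, $\liminf_{T\to\infty}N(T)/\ln\ln T\ge\kappa$ almost surely.

The proof follows the shape of the set of polynomials that agree with the markers. Call $K\subset P_n$ a *$t$-body* if it is compact, has nonempty interior, and is defined by finitely many upper and lower bounds on values $f(x)$ at nodes $x\in[-n,t]$. For $0\le m\le n$, define
$$\beta_m(K)=-\ln\max\bigl\{\text{coefficient of }x^m\text{ in }v:\ v\in(K-K)\cap P_m\bigr\}.$$
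Thus $\beta_m$ measures how well the $m$-th coefficient is known once the higher ones are given. It cannot decrease when $K$ shrinks.

**Lemma 3 (Shape of a Body).** Let $K\subset P_n$ be a $t$-body, and let $f$ be uniform on $K$. There is a norm $\|v\|^2=\sum_xW_xv(x)^2$ on $P_n$, with positive weights at finitely many nodes in $[-n,t]$, that has the following properties. Here $u_0,\dots,u_n$ are its orthonormal polynomials, $\lambda_m>0$ is the leading coefficient of $u_m$, and $u=\sum_mu_m$. All constants depend only on $n$.

(a) For $x\ge t$, we have $u_m(x)\ge0$, $u(x)>0$ and $u(x)\ge\lambda_n(x-t)^n$. Also, $|v(x)|\le\|v\|u(x)$ for all $v\in P_n$.

(b) We have $\beta_m(K)=-\ln\lambda_m+O(1)$ and $\sum_m\beta_m(K)=-\ln\operatorname{vol}K+O(1)$.

(c) For $0<\eta<1$, the ball of radius $\eta$ about $f$ lies in $K$ with probability at least $1-(n+1)\eta$.

(d) If $E$ is measurable and $\{z:g+zu\in E\}$ has measure at most $\eta$ for every $g\in P_n$, then $\Pr(f\in E)\le C\eta$.

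*Proof.* Let $d=n+1$, and let $\bar f$ be the centroid of $K$. The symmetric polytope $K_s=(K-\bar f)\cap(\bar f-K)$ is defined by constraints $|v(x)|\le w_x$. The classical inclusion $\bar f-K\subset d(K-\bar f)$ for the centroid [11] gives $K_s\subset K-\bar f\subset dK_s$.

By John's theorem [12], the largest ellipsoid $B$ in $K_s$ satisfies $K_s\subset\sqrt d\,B$, and its quadratic form is a nonnegative combination of the squares of the facet functionals. These functionals are evaluations at nodes. So $B$ is the unit ball of a norm of the stated form, and
$$\bar f+B\subset K\subset\bar f+d^{3/2}B. \tag{4}$$

The zeros of $u_m$ are real and lie in the convex hull of the nodes [13, Sec. 3.3]. Since $u_0>0$, the first three assertions of (a) follow. The last one follows by expanding $v$ in the basis $u_m$.

The largest coefficient of $x^m$ on $B\cap P_m$ is $\lambda_m$. The basis is triangular, so $\operatorname{vol}B$ is a constant multiple of $\prod_m\lambda_m$. With (4), this proves (b).

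The event in (c) holds on $\bar f+(1-\eta)(K-\bar f)$, which has relative volume $(1-\eta)^d$. For (d), integrate along lines parallel to $u$ in the Euclidean structure given by $B$, using (4) and $\|u\|=\sqrt d$. ∎

Now fix a deterministic updater and the distribution in Theorem 2. Let $t_\tau$ be the time of the $\tau$-th prompt, with $t_0=0$. There are countably many finite histories, so we may discard those of probability zero.

Given the history up to $t_\tau$, each marker entry constrains the value of one polynomial at one step. The $\theta_i^*$ are therefore conditionally independent, and each is uniform on a $t_\tau$-body $K_i(\tau)$, obtained by making strict inequalities weak. For a constant $Y\ge1$ to be chosen later, put
$$
y_{i,m}(\tau)=\beta_m(K_i(\tau))-\beta_m(K_i(0))+\tau+Y,\qquad
\ell(\tau)=\min_i\frac{y_{i,n_i}(\tau)}{n_i}.
$$
Each $y_{i,m}$ is nondecreasing in $\tau$ and is at least $Y$. We omit the argument $\tau$, and use primes for values at $\tau+1$. In the rest of this subsection, $c$ and $C$ do not depend on $\tau$, the history or the updater. Until $Y$ is chosen, they do not depend on $Y$ either.

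**Lemma 4 (Effect of One Prompt).** We have $t_\tau\le C\exp(\ell)$. Given the history up to $t_\tau$, another prompt occurs almost surely. Let $I$ be the first index at which its marker is nonzero. There is a random variable $X\ge0$, with conditional tails $\Pr(X>\xi)\le C\exp(-\xi/2)$, such that
$$\sum_m(y'_{I,m}-y_{I,m})\le\ell+X, \tag{5}$$
$$\sum_m(y'_{i,m}-y_{i,m})\le X\qquad(i\ne I), \tag{6}$$
$$y'_{I,m}\le y_{I,m-1}+\ell+X\qquad(1\le m\le n_I). \tag{7}$$

Inequality (5) limits the information in a prompt, and (6) says that nearly all of it concerns one component. Inequality (7) limits how much of it reaches the higher coefficients.

*Proof.* All probabilities are conditional on the history. For $k>t_\tau$, let $\bar\theta(k)$ be the parameter that the updater plays if no further prompt has occurred. For $f\in P_{n_i}$, let $\sigma_i(f)$ be the first $k>t_\tau$ with $|f(k)-\bar\theta_i(k)|>\epsilon_i$, or $\infty$ if there is none. The next prompt occurs at $t=\min_i\sigma_i(\theta_i^*)$. Fix $\xi>0$ and put $\eta=\exp(-\xi)$.

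*Step 1: the time of the prompt.* Take a component $i$ that attains $\ell$. Write $n=n_i$ and $L=\exp(\beta_n(K_i)/n)$. Since $K_i\subset K_i(0)$, we have $L\ge c$, and so
$$\exp(\ell)\ge cL\exp(\tau/n)\ge c(L+\tau+1).$$
Every $v\in K_i-K_i$ satisfies $|v|\le2\epsilon_i$ at the $t_\tau-\tau$ past silent steps. If $t_\tau-\tau>nh$ for a positive integer $h$, then $n+1$ of these steps are pairwise at least $h$ apart. Lagrange's formula then gives $L^{-n}\le2\epsilon_i(n+1)h^{-n}$, so $h\le CL$. Consequently,
$$t_\tau+L\le\tau+CL+n\le C\exp(\ell).$$

Silence at step $t_\tau+h$ confines $\theta_i^*(t_\tau+h)$ to an interval of length $2\epsilon_i$. Parts (a), (b) and (d) of Lemma 3 give
$$\Pr(t>t_\tau+h)\le\frac{C}{u(t_\tau+h)}\le C(L/h)^n.$$
Hence $t$ is almost surely finite, and
$$\Pr\bigl(t>\exp(\ell+\xi)\bigr)\le C\eta. \tag{8}$$

*Step 2: the volume in component $I$.* Partition each $K_i$ into cells according to $\sigma_i$ and the marker at that step. At most $2\exp(\ell+\xi)$ cells have $\sigma_i\le\exp(\ell+\xi)$. Among them, the cells of relative volume below $\exp(-\ell-2\xi)$ have total probability at most $2\eta$.

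Up to its boundary, $K_I'$ is the cell that contains $\theta_I^*$. By (8) and Lemma 3(b), the left side of (5) is at most $\ell+2\xi+C$, except with probability $C\eta$.

*Step 3: the other components.* Fix $i$, and condition also on all the polynomials other than $\theta_i^*$. This determines $\tilde t=\min_{h\ne i}\sigma_h(\theta_h^*)$. If $I\ne i$, then $t=\tilde t$. Up to its boundary, $K_i'$ is then one of three fixed subsets of $K_i$: the set $\{\sigma_i>\tilde t\}$, or one of the two cells with $\sigma_i=\tilde t$.

By independence, the probability that $\theta_i^*$ lies in one of these whose relative volume is below $\eta$ is at most $3\eta$. By Lemma 3(b), the left side of (6) is at most $\xi+C$, except with that probability.

*Step 4: the shape in component $I$.* Fix a component $i$, write $n=n_i$, and apply Lemma 3 to $K_i$. Call a polynomial *high* or *low* if its first nonzero marker against $\bar\theta_i$ is $+1$ or $-1$, respectively.

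Since $u>0$ after $t_\tau$, adding a positive multiple of $u$ to a high polynomial keeps it high. Indeed, this creates no earlier marker $-1$ and preserves the marker $+1$. Hence, on each line parallel to $u$, the set where $g$ is high but $g-\eta u$ is not has parameter length at most $\eta$. The symmetric statement holds for low polynomials.

By Lemma 3(c) and (d), except with probability $C\eta$, the polynomial $f=\theta_i^*$ has two properties:

- The ball of radius $\eta$ about $f$ lies in $K_i$.
- If $f$ is high or low, then $f+\eta u$ and $f-\eta u$ have the same type as $f$.

Assume these properties, and suppose that $i=I$ and $f$ is high. After $t_\tau$, the polynomial $f-\eta u$ lies below $f$, so it gives no marker $+1$ before $t$. Because it is high, it gives no marker $-1$ before $t$ either. Thus every polynomial between $f-\eta u$ and $f$ gives marker $0$ at the steps $t_\tau<k<t$.

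For $1\le m\le n$, consider
$$v(x)=\eta\,\frac{x-t}{t+n}\,u_{m-1}(x).$$
We have $|x-t|\le t+n$ at every node, so $\|v\|\le\eta$ and $f+v\in K_i$. By Lemma 3(a), $-\eta u\le v\le0$ on $(t_\tau,t)$. Also, $v(t)=0$. Therefore $f+v$ gives the same markers as $f$ through step $t$, and $v\in K_i'-K_i'$. If $f$ is low, the same argument applies to $f-v$.

The polynomial $v$ has degree $m$ and leading coefficient $\eta\lambda_{m-1}/(t+n)$. Lemma 3(b) now gives
$$\beta_m(K_I')\le\beta_{m-1}(K_I)+\ln(t+n)+\xi+C.$$
By (8) and a union bound over $i$, inequality (7) holds with $2\xi+C$ in place of $X$, except with probability $C\eta$.

Finally, let $X$ be the smallest nonnegative number for which (5)–(7) hold. Steps 2–4 show that $\Pr(X>2\xi+C)\le C\exp(-\xi)$, which is the required tail bound. ∎

*Proof of Theorem 2.* By conditioning on the seed, it suffices to treat deterministic updaters. Define
$$\Phi_i=\sum_{m=0}^{n_i}r_{n_i}^m\,y_{i,m},\qquad \mu=\min_i\Phi_i\ge\max\{Y,\ell\}.$$

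*Growth of the potentials.* Consider component $I$, drop its index, and write $r=r_n$. Using (5), (7) and then (1),
$$
\begin{aligned}
\Phi'&=\sum_{m=0}^ny_m'+\sum_{m=1}^n(r^m-1)y_m'\\
&\le\sum_{m=0}^ny_m+\ell+\sum_{m=1}^n(r^m-1)(y_{m-1}+\ell)+CX\\
&=\sum_{m=0}^{n-1}r^{m+1}y_m+y_n+n(r^{n+1}-1)\ell+CX .
\end{aligned}
$$
Since $n\ell\le y_n$, this is at most $r\Phi+CX$. All increments of the $y_{i,m}$ are nonnegative, and all weights are below $3$. Combining this with (5) and (6), we obtain
$$
\Phi_I'\le Z+CX,\qquad \Phi_i'\le\Phi_i+CX\quad(i\ne I), \tag{9}
$$
where $Z=\min\{r_{n_I}\Phi_I,\ \Phi_I+3\mu\}$.

*The bound in expectation.* For a constant $0<D\le Y$, set
$$F_i(z)=\frac{\ln z}{\ln r_{n_i}}+\frac Dz,\qquad\Psi=\sum_iF_i(\Phi_i).$$
On $[Y,\infty)$, the function $F_i$ is increasing, with derivative at most $1/(z\ln r_{n_i})$. By (9),
$$\Psi'-\Psi\le F_I(Z)-F_I(\Phi_I)+CX/\mu. \tag{10}$$
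The last term has conditional expectation at most $C_1/\mu$, where $C_1$ does not depend on $D$ or $Y$.

Put $G=6/\min_i\ln r_{n_i}$. Choose $D$ so that $D(1-1/r_{n_i})\ge GC_1$ for all $i$, and then let $Y=\max\{1,D,2C_1\}$. If $\Phi_I\ge G\mu$, then
$$F_I(Z)-F_I(\Phi_I)\le\frac{3\mu}{\Phi_I\ln r_{n_I}}\le\frac12\le1-\frac{C_1}\mu .$$
If $\Phi_I<G\mu$, then
$$F_I(Z)-F_I(\Phi_I)\le1-\frac{D(1-1/r_{n_I})}{\Phi_I}\le1-\frac{C_1}\mu .$$
Thus (10) shows that $\Psi(\tau)-\tau$ is a supermartingale.

The index $\nu=N(T)+1$ of the first prompt after $T$ is a stopping time, and $\nu\le T+1$. Hence $\mathbb E\Psi(\nu)\le\Psi(0)+\mathbb E\nu$. Since $T<t_\nu\le C\exp(\ell(\nu))$, every component satisfies
$$\Phi_i(\nu)\ge\max\{1,\ln T-C\}. \tag{11}$$
It follows that $\Psi(\nu)\ge\kappa\ln\ln T-C$, which proves the first claim.

*The almost sure bound.* By Lemma 4 and the Borel–Cantelli lemma, almost surely the variable $X$ of the $\tau$-th prompt is at most $\tau$ for all large $\tau$. Let $\tau_i$ count the first $\tau$ prompts that have $I=i$, so that $\sum_i\tau_i=\tau$. Iterating (9) gives $\Phi_i(\tau)=O(\tau^2r_{n_i}^{\tau_i})$, with a random constant.

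Take $\tau=\nu$, apply (11), and sum the resulting lower bounds on $\tau_i$. This gives $\nu+2\kappa\ln\nu\ge\kappa\ln\ln T-O(1)$, and the second claim follows. ∎

**Corollary 1 (Optimal Interaction Complexity).** Under Assumptions 1 and 2, with $q$, the degree bounds, $R$ and $\epsilon$ fixed,
$$\inf_{\text{updaters}}\ \sup_{\text{users}}\ \mathbb E\,N(T)=\kappa\ln\ln T+O(1).$$
This holds for deterministic and for randomized updaters, whether or not they know $T$ and the tolerances. For each updater and each choice of tolerances, Lebesgue-almost every polynomial ideal causes infinitely many prompts with probability one.

*Proof.* The upper bound is Theorem 1. For small $\rho$, the distribution in Theorem 2 is supported on ideals that satisfy Assumption 2, which gives the lower bound. The last statement follows from the almost sure bound and Fubini's theorem, on letting $\rho$ run through the positive integers. ∎

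## IV. Other Drift Models

This section locates the doubly logarithmic regime among other drift models. Throughout, $q=1$, the tolerance is known and scaled to $1$, and updaters are deterministic.

### A. Linear Recurrence Analysis

**Assumption 3 (Linear Drift Model).** The ideal satisfies a known real homogeneous linear recurrence with constant coefficients. Its characteristic polynomial $\chi$ has degree $d\ge1$, and $\chi(0)\ne0$. The values $\theta^*(1),\dots,\theta^*(d)$ are unknown elements of $[-R,R]$, where $R>0$ is known.

**Theorem 3 (Three Regimes).** Under Assumptions 1 and 3, the deterministic minimax value of $N(T)$ is

1. $O(1)$, if all roots of $\chi$ lie in the closed unit disk and those on the unit circle are simple;
2. $\Theta(\ln\ln T)$, if all roots lie in the closed unit disk and some root on the unit circle is multiple;
3. $\Theta(T)$, if some root lies outside the closed unit disk.

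The constants depend on $\chi$ and $R$. The upper bounds do not require knowledge of $T$.

*Proof.* Write $e(k)=1+\langle w,\phi(k)\rangle$, where $w$ is the vector of initial values. We will use the fact that, for fixed $\omega$,
$$\max\{|\cos k\omega|,\ |\cos(k+1)\omega|\}\ge c\quad\text{for all }k. \tag{12}$$
This is clear if $\sin\omega=0$. Otherwise it follows by expanding $\sin((k+1)\omega-k\omega)$.

*Case 1.* Here $\phi$ is bounded. If the interval of possible values of $\theta^*(k)$ has length at most $2$, play its midpoint, which is silent. Otherwise take a bisection step. Lemma 1 bounds the number of these steps independently of $T$.

*Case 2, lower bound.* Let $\exp(\mathrm i\omega)$ be a multiple root. Consider the ideals $zk\cos k\omega$, with $z$ in a small interval. Suppose that the latest prompt occurred by step $M$, and that the consistent values of $z$ form an interval of length at least $1/M$. This holds initially, with no prompts, for a constant $M$.

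By (12), some step $k\in(M,CM]$ has $|k\cos k\omega|\ge4M$. The values of $z$ that stay silent through this step have length at most $1/(2M)$. The others split into at most $2CM$ intervals, according to the time and sign of the next prompt. Retain the longest one. The hypothesis now holds with one more prompt, and with $C'M^2$ in place of $M$. Thus $\tau$ prompts can be forced by step $\exp(C2^\tau)$.

*Case 2, upper bound.* Write $\theta^*$ as the sum of an exponentially decaying sequence and a sequence $g$ that comes from the roots on the unit circle. The possible $g$ have a basis of $d'\le d$ sequences of the form $k^m\cos k\omega$ or $k^m\sin k\omega$.

For a scale $H$, let $\psi_H(k)\in\mathbb R^{d'}$ list this basis with $k^m$ replaced by $(k/H)^m$. Let $\|g\|_H$ be the Euclidean norm of the coefficients in the scaled basis. Then $\|g\|_{H'}\le(H'/H)^d\|g\|_H$ for $H'\ge H$.

The matrix $H^{-1}\sum_{H/2<k\le H}\psi_H(k)\psi_H(k)^\top$ has a positive definite limit. Indeed, its oscillating terms vanish by summation by parts. The remaining diagonal blocks tend to positive multiples of Gram matrices of monomials on $[1/2,1]$. Omitting $o(H)$ terms does not change the limit, so the Cauchy–Binet formula gives the following fact.

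$(*)$ For large $H$, after any $O(H^{3/4})$ steps are removed from $(H/2,H]$, there remain $d'$ steps whose vectors $\psi_H(k)$ have determinant at least $c$ in absolute value.

Let $a=1/(2d)\le1/4$. At the end of each epoch, at a time $H$, we maintain an estimate $\hat g$ with
$$\|g-\hat g\|_H\le C_2H^{-a}. \tag{13}$$
To start, bisect up to a large time $H$. Since $\|\phi(k)\|_2\le Ck^d$, Lemma 1 with $\delta=H^{-d-1}$ determines $\theta^*(k)$ within $O(1/H)$ at all but $O(\ln H)$ steps. Solving a linear system supplied by $(*)$ gives (13).

Given (13), let $H'=H^{1+a/(2d)}$. If $H$ is large, then $H'\ge2H$ and $\|g-\hat g\|_{H'}\le C_2H^{-a/2}\le1$. Moreover, $|\theta^*-\hat g|\le1/2$ on $(H,H']$.

Partition $[-1,1]^{d'}$ into $O(\sqrt{H'})$ cubes of side at most $(H')^{-a}$. Group the steps in $(H'/2,H']$ by the cube that contains $\psi_{H'}(k)$. The groups with fewer than $(H')^{1/4}$ steps contain $O((H')^{3/4})$ steps in total, and we discard them. Apply $(*)$ to the remaining steps. For large $H$, the $d'$ selected steps lie in distinct groups, and any representatives of these groups have determinant at least $c/2$ in absolute value.

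Sweep each selected group with $\hat e=\hat g+1$, and rest at all other steps. Within a group, $e-\hat e$ varies by $O((H')^{-a})$. By Lemma 2, the $d'$ resulting prompts determine $g$ within $O((H')^{-a})$ at one representative of each group. Solving the linear system gives (13) at time $H'$.

The constant in this last estimate does not depend on $C_2$. We may therefore choose $C_2$ first and the initial $H$ afterward. Each epoch uses at most $d$ prompts and multiplies $\ln H$ by a fixed factor greater than $1$. Hence $N(T)=O(\ln\ln T)$.

*Case 3.* The upper bound is trivial. The lower bound is a counting argument of the kind used in [9]. Let $\zeta$ be a root with $|\zeta|>1$, and consider the ideals $z\operatorname{Re}\zeta^k$, with $z$ in a small interval. Suppose that all of them give $N(T)\le\alpha T$, where $\alpha<1/8$.

For large $T$, each history has two consecutive silent steps in $(T/2,T]$. By (12), it confines $z$ to an interval of length at most $C|\zeta|^{-T/2}$. So there are at least $c|\zeta|^{T/2}$ histories. On the other hand, their number is at most $\sum_{j\le\alpha T}\binom Tj2^j$, whose exponential growth rate tends to zero with $\alpha$. This is a contradiction for a small fixed $\alpha$ and large $T$. ∎

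### B. Inexact Drift Analysis

A sweep extracts ever finer information from the time of a prompt. The next result shows that no deterministic updater keeps the doubly logarithmic rate once the drift model has an error of fixed size.

**Proposition 1 (Cost of Model Error).** Under Assumption 1, let $0<\delta\le1$, and allow every ideal $\theta^*(k)=zk+b(k)$ with $z\in[0,1]$ and $|b(k)|\le\delta$. For every deterministic updater and every $T\ge1$, some such ideal gives
$$N(T)\ge\Bigl\lfloor\frac{\ln T}{\ln(3/\delta)}\Bigr\rfloor .$$

*Proof.* Put $M=(3/\delta)^\tau$. We construct a history whose $\tau$-th prompt occurs by step $M$, together with an interval of slopes of length $1/M$. Each slope in the interval will produce this history for some admissible $b$. The case $\tau=0$ is immediate.

Continue with $b=0$. Let $t$ be the first later step at which some slope $z$ in the interval prompts. Then $t\le3M$, because the possible ideals span more than $2$ at step $\lfloor3M\rfloor$.

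Every slope $z'$ in the interval with $|z'-z|\le\delta/(3M)$ gives the same markers through step $t$ if we set $b(t)=(z-z')t$. These slopes contain an interval of length $\delta/(3M)$, and $t\le3M/\delta$. This completes the induction. ∎

## V. Conclusion

The finite-time guarantee for tolerance-based users in ChatMPC does not extend to polynomial drift, whichever updater is used. With exact markers and known degree bounds, the optimal replacement is $\kappa\ln\ln T+O(1)$ prompts. It is attained by moving the parameter slowly toward one edge of the acceptance region and interpolating the latest prompts. Randomization and coordination between components improve the worst case by at most a constant.

The analysis assumes an unconstrained parameter and a user who reacts without delay, and Proposition 1 shows that the rate depends on an exact drift model. We have not determined the leading constant for general recurrences in the second case of Theorem 3, or a matching upper bound under model error.

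## References

[1] Y. Miyaoka, M. Inoue, and J. M. Maestre, "Chat-driven reconfiguration of model predictive control," arXiv:2508.16913, 2025.

[2] I. Lobel, R. Paes Leme, and A. Vladu, "Multidimensional binary search for contextual decision-making," *Operations Research*, 2018; arXiv:1611.00829.

[3] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," in *Proc. FOCS*, 2003.

[4] A. Liu, R. Paes Leme, and J. Schneider, "Optimal contextual pricing and extensions," in *Proc. SODA*, 2021; arXiv:2003.01703.

[5] R. Paes Leme, B. Sivan, Y. Teng, and P. Worah, "Learning to price against a moving target," in *Proc. ICML*, 2021; arXiv:2106.04689.

[6] Y. Feng and A. Rezaeimoghadam, "Optimal contextual pricing in non-stationary environments," arXiv:2610.39803, 2026.

[7] E. Kofman and J. H. Braslavsky, "Level crossing sampling in feedback stabilization under data-rate constraints," in *Proc. IEEE CDC*, 2006.

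[8] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Trans. Autom. Control*, 2020; arXiv:1609.09594.

[9] J. Pearson, J. P. Hespanha, and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Autom. Control*, 2017.

[10] J. F. Traub, *Iterative Methods for the Solution of Equations*. Prentice-Hall, 1964.

[11] T. Bonnesen and W. Fenchel, *Theory of Convex Bodies*. BCS Associates, 1987.

[12] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge University Press, 1997.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
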